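# Tossing one coin per molecule to prove the dual reporter covariance invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing for causal interactions with population snapshots requires relations that hold in networks that are mostly unknown. Joly-Smith et al. found such a relation for two species with proportional production rates and a shared first-order degradation rate. At stationarity, the two have the same normalized covariance with any component that neither affects, provided that degradation is also unaffected by them and eventually removes every molecule. We give a short proof of this theorem. We merge the two production reactions and let a coin decide the species of each new molecule. A molecule's own coin influences neither when that molecule is present nor the unaffected component, so the theorem follows by linearity of expectation. The proof allows arbitrary feedback onto production and fluctuating degradation rates. It uses no differential equation and no conditioning on histories.

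## Introduction

Two co-regulated reporters in one cell reveal more about gene expression than either does alone [1]. Joly-Smith et al. [2] turned this design into a test for causality. If neither a gene product X nor its reporter Y affects a third component, their normalized covariances with that component must agree. For a passive reporter, a disagreement therefore exposes a causal effect of X.

Exact results for dual reporters are commonly derived by conditioning on the history of the reporters' environment [3–5]. For the invariant of [2], this route involves justifying the conditional dynamics, extracting differential equations for the conditional means, integrating them, controlling the transient, and averaging over histories.

A different tradition follows individual molecules, recording a birth time and a lifetime for each [6, 7]. When the input is autonomous, births are conditionally Poisson, and randomly colouring them gives conditionally independent Poisson streams [8]. Feedback destroys this structure, and the theorem of [2] allows any feedback.

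Here we show that the invariant needs only one consequence of random colouring, which survives feedback: whether a given molecule is present is independent of its own colour. The resulting term-by-term argument is borrowed from the usual proof of Wald's identity [9].

## Results

### Covariance invariant for components that the reporters do not affect

We use the class of systems in [2]. The abundances $\mathbf z(t)$ of all components, including X and Y, form a continuous-time Markov chain with finitely many jumps in any bounded time interval. Rates may depend explicitly on time. The only reactions that change X or Y are

$$
x\xrightarrow{\;R\;}x+1,\qquad y\xrightarrow{\;\alpha R\;}y+1,\qquad x\xrightarrow{\;\beta x\;}x-1,\qquad y\xrightarrow{\;\beta y\;}y-1. \tag{1}
$$

Here $\alpha>0$ is a constant and $R=R(\mathbf z,t)\ge0$ is arbitrary. The rest of the network is unspecified.

Draw an arrow from $Z_i$ to $Z_j$ if some reaction that changes $Z_j$ has a rate depending on $z_i$. A component other than X and Y is *unaffected* if no directed path leads to it from X or Y. Let $\mathbf w$ collect the unaffected components. We allow any degradation rate $\beta=\beta(\mathbf w,t)\ge 0$ with

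$$
\int_0^\infty\beta\,dt=\infty\quad\text{almost surely.} \tag{2}
$$

This includes every positive constant. For a stationary process, Eq. (2) is equivalent to the requirement in [2] that degradation is not permanently zero (see SI Sec. 1).

**Theorem** (Joly-Smith et al. [2]): *Consider a system satisfying Eqs. (1) and (2). If $Z_k$ is unaffected and the distribution of $(x,y,z_k)$ does not depend on time, then*

$$
\frac{\operatorname{Cov}(x,z_k)}{\langle x\rangle\langle z_k\rangle}=\frac{\operatorname{Cov}(y,z_k)}{\langle y\rangle\langle z_k\rangle}. \tag{3}
$$

Brackets denote expectations. Whenever we assert Eq. (3), we assume that its terms are defined: the means are finite and non-zero, and the covariances are finite. No ergodicity or moment condition on $R$ is needed.

### One coin per molecule explains the invariant

Give each Y molecule weight $1$ and each X molecule weight $-\alpha$, so that the total weight in a cell is $y-\alpha x$. A newborn molecule is $\alpha$ times as likely to be Y as X, so its weight has mean zero. Through feedback, its species may change all later births. It cannot change the molecule's own birth time, its own removal time, or $z_k$.

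Each newborn molecule therefore contributes zero to both $\langle y-\alpha x\rangle$ and $\langle(y-\alpha x)z_k\rangle$. Since the initial molecules eventually disappear, both averages vanish, which gives Eq. (3). The complete proof is in Materials and Methods.

Note that this is not a symmetry between X and Y. For $\alpha=\beta=1$ and $R=\mathbf 1_{\{x=0\}}$, the stationary value of $x$ never exceeds one, whereas $y$ is unbounded. The argument only ever examines one coin at a time.

### Eq. (3) holds under other forms of stationarity

A time-independent distribution is used only to discard the initial molecules. It is enough instead that all first and second moments of $(x,y,z_k)$ are finite and constant.

For a system that has run since the infinite past, Eq. (3) holds at time $t$ provided that $\langle x+y\rangle$ is bounded on $(-\infty,t]$ and $\int_{-\infty}^t\beta\,ds=\infty$ almost surely. In that setting, stationary means suffice. Both variants are proved in SI Sec. 1.

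### The same argument covers fluorescent proteins and dividing cells

Joly-Smith et al. also extended Eq. (3) to fluorescent proteins and to growing and dividing cells. In our proof, proportional translation rates add a second coin, and unbiased partitioning at division adds a survival factor. SI Secs. 2 and 3 give the precise assumptions and proofs. The proof of the theorem uses nothing from the SI.

## Discussion

Two ingredients are common to this proof and the approach through conditional averages: the unaffected components evolve on their own, and the initial condition is forgotten. Everything between them is replaced by the fact that a centred random variable times an independent one has mean zero.

In particular, we never compute the mean abundance of either reporter. The production rate enters no average, so its integrability is never at issue. Feedback and fluctuating degradation require no additional step.

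The proof also locates the signal that the causal test detects. If X affects $Z_k$, then turning one Y molecule into an X molecule can change $z_k$ while that molecule is still present. Its contribution to $\langle(y-\alpha x)z_k\rangle$ then need not vanish.

### Limitations of this study

The invariant and its biological extensions are due to [2], and the probabilistic tools are classical. Our contribution is the proof. We do not revisit the measurement-noise models or the experiments of [2].

We worked from the main text of [2] and its published review, without access to its supplement. Our understanding that the original proof proceeds through conditional averages rests on recollection and on the precursor [5], not on a line-by-line comparison. No argument below depends on that supplement.

## Materials and Methods

### Standard representation of a reaction network

We use the random time-change construction of a reaction network [10, 11]. Let reaction $j$ have rate $r_j$ and change the state by $\boldsymbol\zeta_j$. Let the *clocks* $N_j$ be unit-rate Poisson processes, independent of one another and of $\mathbf z(0)$. Then

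$$
\mathbf z(t)=\mathbf z(0)+\sum_j\boldsymbol\zeta_j\,N_j\!\left(\int_0^t r_j(\mathbf z(s),s)\,ds\right) \tag{4}
$$

determines a unique path, one jump after another, and this path is the Markov chain with rates $r_j$.

### Proof of the theorem

**Assign the species by coin tosses.** Generate the process as in Eq. (4), with two changes of bookkeeping.

First, merge the two production reactions into one of rate $(1+\alpha)R$. Let $T_n$ be the time of its $n$th firing, with $T_n=\infty$ if there is none. The species of the molecule born then is decided by a coin,

$$
c_n=\begin{cases}1\quad(\text{species Y})&\text{with probability }\alpha/(1+\alpha),\\ -\alpha\quad(\text{species X})&\text{with probability }1/(1+\alpha),\end{cases}
\qquad\text{so that }\langle c_n\rangle=0.
$$

Second, give molecule $n$ a unit exponential threshold $E_n$, and remove it when $\int_{T_n}^t\beta\,ds$ reaches $E_n$. Treat the initial X and Y molecules likewise, with their own thresholds and with integrals starting at zero.

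The initial state, clocks, coins and thresholds are all independent. X and Y are born at rates $R$ and $\alpha R$, and each molecule is removed at rate $\beta$, so this is the process of Eq. (1).

**Each new molecule contributes zero.** Fix $t$, and let $f$ be either $1$ or $z_k(t)$. The indicator that molecule $n$ is present at time $t$ is

$$
A_n=\mathbf 1\Big\{T_n\le t,\ \int_{T_n}^t\beta\,ds<E_n\Big\}.
$$

A reaction that changes an unaffected component has a rate depending only on $(\mathbf w,t)$, since otherwise a path would lead to that component from X or Y. The $\mathbf w$-coordinates of Eq. (4) thus form a closed system, which determines the paths of $\beta$ and $z_k$ without any coin. The time $T_n$ is determined before $c_n$ is used. Hence $A_nf$ is a function of the random inputs other than $c_n$, and

$$
\langle c_nA_nf\rangle=\langle c_n\rangle\langle A_nf\rangle=0. \tag{5}
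$$

Adding the weights of all molecules present gives

$$
y(t)-\alpha x(t)=D_t+\sum_{n\ge1}c_nA_n,
$$

where $D_t$ is the total weight of the surviving initial molecules. The variable $B_t=(y(t)+\alpha x(t))|f|$ is integrable and bounds $\sum_n|c_nA_nf|$. We may therefore sum Eq. (5) over $n$ to obtain

$$
\big\langle(y(t)-\alpha x(t))f\big\rangle=\langle D_tf\rangle. \tag{6}
$$

**The initial molecules disappear.** There are finitely many initial molecules, so by Eq. (2) they are all gone by an almost surely finite time $\tau$. We have $|D_tf|\le B_t\mathbf 1_{\{\tau>t\}}$, and hence, for every $M>0$,

$$
\big|\big\langle(y(t)-\alpha x(t))f\big\rangle\big|\le M\,\mathbb P(\tau>t)+\big\langle B_t\mathbf 1_{\{B_t>M\}}\big\rangle. \tag{7}
$$

By stationarity, neither the left side nor the last term depends on $t$. Letting $t\to\infty$ and then $M\to\infty$ shows that the left side is zero. The two choices of $f$ give

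$$
\langle y\rangle=\alpha\langle x\rangle,\qquad\langle yz_k\rangle=\alpha\langle xz_k\rangle.
$$

Thus $\langle xz_k\rangle/\langle x\rangle=\langle yz_k\rangle/\langle y\rangle$. Dividing by $\langle z_k\rangle$ and subtracting one gives Eq. (3). ∎

## Supplementary Information

### 1. Forms of the degradation and stationarity assumptions

**Degradation that is not permanently zero.** Suppose that $\beta$ is a stationary process, and put $I_t=\int_t^\infty\beta\,ds$. The law of $I_t$ does not depend on $t$. On each path, $I_t$ either is always infinite or tends to zero. For $\varepsilon>0$, therefore,

$$
\mathbb P(\varepsilon<I_0<\infty)=\mathbb P(\varepsilon<I_t<\infty)\longrightarrow0.
$$

Thus $I_0\in\{0,\infty\}$ almost surely. Eq. (2) excludes only paths on which $\beta$ vanishes at almost every time.

**Constant first and second moments.** Eq. (6) was derived without stationarity. Under the present assumption, its left side and $\langle f^2\rangle$ are constant. The Cauchy–Schwarz inequality and dominated convergence give

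$$
\langle D_tf\rangle^2\le\big\langle(y(0)+\alpha x(0))^2\,\mathbf 1_{\{\tau>t\}}\big\rangle\,\langle f^2\rangle\longrightarrow0,
$$

so Eq. (3) follows as before.

**Bounded means over an infinite past.** Suppose that $\langle x+y\rangle\le C$ on $(-\infty,t]$ and that $\int_{-\infty}^t\beta\,du=\infty$ almost surely. Keep $t$ fixed and start the construction at a time $s<t$. Markov's inequality for the initial number of molecules, and a union bound for their survival, give

$$
\mathbb P(\tau>t)\le \frac CK+K\Big\langle e^{-\int_s^t\beta\,du}\Big\rangle\qquad\text{for every }K>0.
$$

Letting $s\to-\infty$ and then $K\to\infty$ shows that $\mathbb P(\tau>t)\to0$. The other terms of Eq. (7) do not depend on $s$, so its left side again vanishes.

### 2. Fluorescent proteins

Let X and Y be transcripts obeying Eqs. (1) and (2). Suppose that they are translated at rates $\lambda$ and $\gamma\lambda$ per transcript, with $\lambda=\lambda(\mathbf w,t)$ and constant $\gamma>0$. The two proteins mature and are removed through the same first-order steps, with rates depending only on $(\mathbf w,t)$, and every protein is eventually removed. Let $p$ and $q$ count the mature proteins. If $Z_k$ is unaffected and $(p,q,z_k)$ has a time-independent distribution, then Eq. (3) holds with $p,q$ in place of $x,y$.

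*Proof.* Give each transcript its own clock, which triggers translation attempts at rate $(1+\gamma)\lambda$ during its lifetime. Attempt $j$ on transcript $n$ has an independent second coin, showing Y with probability $\gamma/(1+\gamma)$ and X otherwise. The attempt succeeds if this coin matches the transcript's species. This reproduces the translation rates.

Give the attempt weight $c_{nj}=1$ if both coins show Y, weight $-\alpha\gamma$ if both show X, and weight zero otherwise. Then $\langle c_{nj}\rangle=0$.

Give each attempt its own maturation and removal clocks. Let $A_{nj}$ indicate that the attempt has occurred and that its protein, if made, would be mature and present at time $t$. The product $A_{nj}f$ involves neither of the two coins, so $\langle c_{nj}A_{nj}f\rangle=0$.

Now $q-\alpha\gamma p=D_t+\sum_{n,j}c_{nj}A_{nj}$, where $D_t$ comes from initial proteins and from proteins made by initial transcripts. There are finitely many of these, and all are eventually removed. Eqs. (6) and (7) therefore apply to $q-\alpha\gamma p$, with $B_t=(q+\alpha\gamma p)|f|$. ∎

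### 3. Growing and dividing cells

Follow one lineage, with Eq. (1) holding between divisions. Suppose that the volume $V$, the division times $t_i$ and the inherited fractions $a_i$ evolve together with $\mathbf w$ as a closed system, with finitely many divisions in any bounded interval. At division $i$, the retained numbers of X and Y are drawn with fresh randomness and have means $a_ix$ and $a_iy$. Replace Eq. (2) by

$$
e^{-\int_0^t\beta\,ds}\prod_{0<t_i\le t}a_i\longrightarrow0\quad\text{almost surely.} \tag{8}
$$

For unaffected $Z_k$, Eq. (3) then holds for abundances if $(x,y,z_k)$ has a time-independent distribution. It holds for concentrations if $(x,y,z_k)/V$ does.

*Proof.* Choose the retained molecules uniformly within each species. Given the past, the thresholds and the path of the closed system, a molecule present at division $i$ is retained with probability $a_i$, whatever its species. Averaging over the divisions from last to first shows that molecule $n$ contributes

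$$
\Big\langle c_nA_nf\prod_{T_n<t_i\le t}a_i\Big\rangle
$$

to $\langle(y-\alpha x)f\rangle$, with $A_n$ given by the same formula as before. The factor multiplying $c_n$ does not involve that coin, so the contribution is zero.

The expression in Eq. (8) is the conditional survival probability of an initial molecule, so $\tau$ is again finite. Apply Eqs. (6) and (7) with $f=1$ and $f=z_k$ for abundances, or with $f=1/V$ and $f=z_k/V^2$ for concentrations. ∎
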